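# Conjugate gradient methods with nonnegative parameters and exact line search: the optimal worst-case complexity is κ/ln κ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear conjugate gradient method with exact line search is studied on smooth strongly convex functions with condition number $\kappa\ge2$. The parameter $\beta_k$ may be any deterministic function of the past iterates, function values and gradients, subject to the trust region property $\|d_k\|\le\Gamma\|g_k\|$, where $2\le\Gamma\le\infty$. With $\ell=\ln\min\{\Gamma,\kappa\}$, three results are proved: (i) Every rule with $\beta_k\ge0$ needs $\Omega(\kappa/\ell)$ iterations to reduce the error by one fifth on some function of $O(\kappa)$ variables; (ii) This order is attained by a restarted Fletcher–Reeves method that knows the smoothness and convexity constants; (iii) Every rule with $\beta_k\ge\min\{0,\beta_k^{PRP}\}$, a class containing the classical formulas, needs $\Omega(\kappa/\ell^2)$ iterations. Thus, in high dimension and with exact line search, the best nonnegative rule improves on the worst case of steepest descent by exactly one logarithm.

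*MSC:* 65K05, 90C25, 90C60

*Keywords:* Conjugate gradient method; Exact line search; Trust region property; Complexity; Lower bound

## 1. Introduction

For the problem $\min_{x\in\Re^n}f(x)$, a conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$
where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$. In this paper the steplength is exact:
$$f(x_k+\alpha_kd_k)=\min_{\alpha\ge0}f(x_k+\alpha d_k). \tag{1.2}$$
The classical choices of $\beta_k$ [1–4] then reduce to the Fletcher–Reeves (FR) or the Polak–Ribière–Polyak (PRP) formula,
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}.$$

Powell [5] showed that the PRP method can fail on nonconvex functions and recommended keeping $\beta_k\ge0$. Many formulas have since been designed to combine global convergence with speed (see [6–10]). Yuan, Lu and Wei [10] gave one whose directions are of sufficient descent and lie in a trust region,
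$$\|d_k\|\le\Gamma\|g_k\|, \tag{1.3}$$
and they derived a linear rate for uniformly convex functions. That rate, like others of its kind, is no better than the rate of steepest descent. Two questions follow. How fast can the best formula for $\beta_k$ be? How much does (1.3) cost?

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\Re^n$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu\ge2$. Denote the minimizer by $x^*$ and put $\Delta_k=f_k-f(x^*)$. To reduce $\Delta_k$ by a fixed factor, steepest descent needs $\Theta(\kappa)$ iterations in the worst case [11]. The optimal order for first-order methods in high dimension is $\sqrt\kappa$ [12,13], and the FR and PRP methods attain it on quadratic functions.

For general $f\in\mathcal F_{\mu,L}$, the known negative results concern particular methods. Nemirovski and Yudin [12] showed that the FR and PRP methods can be as slow as steepest descent, and Das Gupta et al. [14] obtained computer-assisted bounds for these two methods. Kuruzov et al. [15] constructed slow orbits for minimization over the plane of the gradient and the last step. Goujaud et al. [16] ruled out acceleration for the heavy-ball method with constant parameters. The optimal methods of conjugate gradient type in [12,17,18] all depart from (1.1)–(1.2). For an arbitrary adaptive choice of $\beta_k\ge0$, we know of no published lower bound beyond the general $\Omega(\sqrt\kappa)$.

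We answer both questions for deterministic rules with $\beta_k\ge0$. Let $2\le\Gamma\le\infty$, where $\Gamma=\infty$ means that (1.3) is not imposed, and put
$$\ell=\ln\min\{\Gamma,\kappa\}.$$
When the dimension is unrestricted, the least worst-case number of iterations in which such a rule can reduce the error by a fixed factor $\varepsilon<4/5$ is
$$\Theta(\kappa/\ell).$$
So the optimal exponent of $\kappa$ is $1$, and the possible gain over steepest descent is the logarithm of the trust region constant, up to a maximum of $\ln\kappa$. For the larger class
$$\beta_k\ge\min\{0,\beta_k^{PRP}\} \tag{1.4}$$
we prove the lower bound $\Omega(\kappa/\ell^2)$.

The lower bound uses the resisting oracle idea of [12] and the interpolation theorem of Taylor, Hendrickx and Glineur [19]. Like the heavy-ball cycles in [16,20], it exploits curvature that is distributed unevenly along a step. The main new ingredient is a polygonal curve that stays in convex position although its turning angles are chosen by the method. The upper bound uses the classical description of the FR direction as an aggregate of gradients (see [12,21]).

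Section 2 defines the class of methods and states the algorithm that attains the bound. Its properties and convergence are analyzed in Section 3. The lower bound is proved in Section 4, and Section 5 concludes.

## 2. Algorithm

A *rule* is a deterministic map that produces $\beta_k$ from $(x_i,f_i,g_i)_{i\le k+1}$. It may depend on $L$, $\mu$, $n$ and the total number of iterations, and it need not be continuous. We say that a rule satisfies (1.3), (1.4) or $\beta_k\ge0$ if it does so on every history with $g_{i+1}^Td_i=0$ for all $i$.

The following method runs FR cycles. It restarts when the gradient is large enough to pay for the current cycle, or when the cycle has produced a short aggregate of gradients.

**Algorithm 1.**

Step 0: Choose $x_0$ with $g_0\ne0$. Set $m=\max\{2,\lfloor\min\{\Gamma,\kappa^{1/3}\}\rfloor\}$, $T=\|g_0\|^2$, $d_0=-g_0$ and $j=k=0$.

Step 1: Compute $x_{k+1}$ by (1.2) and set $k:=k+1$. If $g_k=0$, stop. Otherwise put $i=k-j$ and $S_k=\sum_{l=j}^k\|g_l\|^{-2}$.

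Step 2: If $\|g_k\|^2\ge iT\ln m$, go to Step 5.

Step 3: If $S_k<1/T$, set $d_k=-g_k+\beta_{k-1}^{FR}d_{k-1}$ and go to Step 1.

Step 4: If $f_j-f_k<iT(\ln m)/L$, set $T:=T/2$.

Step 5: Set $d_k=-g_k$ and $j:=k$, and go to Step 1.

**Remark.** (i) Algorithm 1 is a rule with $\beta_k\in\{0,\beta_k^{FR}\}$. The iterations between two consecutive restarts form a *cycle*.

(ii) Under (1.2), condition (1.4) holds for the formulas of [1–4], PRP+ [6], and the formulas of Dai–Liao [7], Hager–Zhang [8] and Wei–Yao–Liu [9]. It is preserved by switching, by convex combinations and by restarts.

(iii) In the method of [10], either $\beta_k=\beta_k^{PRP}$ and $|\beta_k|\|d_k\|\le\|g_{k+1}\|$, or $0\le\beta_k\le\|g_{k+1}\|/(2\|g_k\|)$. Hence it satisfies (1.4) and, by induction, (1.3) with $\Gamma=2$.

## 3. Properties and convergence analysis

In this section $f\in\mathcal F_{\mu,L}$, and all gradients generated are assumed to be nonzero.

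**Lemma 3.1.** *Every cycle of Algorithm 1 has at most $m$ steps. Moreover, $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|\le m\|g_k\|\le\Gamma\|g_k\|$.*

**Proof.** The identity follows from $g_k^Td_{k-1}=0$. If the test in Step 2 fails for $i=1,\dots,m$, then $S_{j+m}>\sum_{i=1}^m(iT\ln m)^{-1}\ge1/T$, so the cycle ends.

For a cycle from $j$ to $k$, put $\bar g_l=\sum_{p=j}^lg_p/\|g_p\|^2$. The FR formula gives $d_l=-\|g_l\|^2\bar g_l$ for $j\le l<k$. Thus $g_{l+1}\perp\bar g_l$, and
$$\|\bar g_l\|^2=\sum_{p=j}^l\|g_p\|^{-2},\qquad j\le l\le k. \tag{3.1}$$
A direction produced in Step 3 therefore satisfies $\|d_l\|^2=\|g_l\|^4S_l\le(m\ln m)\|g_l\|^2$. □

**Lemma 3.2.** *Throughout Algorithm 1, $T\ge\mu\Delta_k/12$.*

**Proof.** Initially $T\ge2\mu\Delta_0$, and $\Delta_k$ decreases. Suppose that $T$ is halved at the end of the cycle from $j$ to $k$. Convexity and summation by parts give
$$S_k\Delta_k\le\sum_{l=j}^k\frac{g_l^T(x_l-x^*)}{\|g_l\|^2}=\bar g_k^T(x_k-x^*)+\sum_{l=j}^{k-1}\bar g_l^T(x_l-x_{l+1}).$$
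By strong convexity and (1.2), $\|x_k-x^*\|^2\le2\Delta_k/\mu$ and $\|x_l-x_{l+1}\|^2\le2(f_l-f_{l+1})/\mu$. With (3.1), we get
$$\sqrt{S_k}\,\Delta_k\le\sqrt{2/\mu}\,\Big(\sqrt{\Delta_k}+\sqrt{m(f_j-f_k)}\Big).$$
Before the halving, $S_k\ge1/T$ and $m(f_j-f_k)\le m^2T(\ln m)/L\le2T/\mu$. So $X=\mu\Delta_k/T$ satisfies $X\le\sqrt{2X}+2$, whence $X<6$. □

**Theorem 3.1.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le4/5$, Algorithm 1 reaches $\Delta_N\le\varepsilon\Delta_0$ within $C(\kappa/\ell)\ln(1/\varepsilon)$ iterations.*

**Proof.** Suppose that $\Delta_N>\varepsilon\Delta_0$. Consider a cycle of length $i$ from $j$ to $k<N$. There are three cases.

Case 1. The cycle ends in Step 2. The next step is a steepest descent step, so Lemma 3.2 gives
$$\Delta_{k+1}\le\Delta_k-\frac{\|g_k\|^2}{2L}\le\Big(1-\frac{i\ln m}{24\kappa}\Big)\Delta_k.$$

Case 2. The cycle ends in Step 4 and $T$ is kept. Then $\Delta_k\le\big(1-\frac{i\ln m}{12\kappa}\big)\Delta_j$.

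Case 3. $T$ is halved. Initially $T\le2L\Delta_0$, and always $T\ge\mu\varepsilon\Delta_0/12$. So this case occurs at most $\log_2(24\kappa/\varepsilon)$ times.

The decrease of each step is used at most twice in Cases 1 and 2. Including the last cycle, we obtain
$$N\le\frac{48\kappa}{\ln m}\ln\frac1\varepsilon+m\log_2\frac{24\kappa}{\varepsilon}+m.$$
The result follows because $m\le2\kappa^{1/3}$ and $\ln m$ is at least a constant multiple of $\ell$. □

## 4. The lower bound

The hard function has one flat variable $z$, along which a distance of order $\kappa$ must be traveled, and transverse variables $y$. We keep the search direction away from the $z$-axis by increasing the transverse gradient whenever the method accumulates momentum. For this to be compatible with convexity, the $y$-iterates must lie in convex position. Section 4.1 constructs a suitable curve at unit scale, and Section 4.2 builds the function on it.

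### 4.1. A curve in convex position

For $\theta\in\Re$, let $u(\theta)\in L^2(\Re)$ be the function $s\mapsto\sqrt{12}\,(e^{s-\theta}-e^{2(s-\theta)})\mathbf 1_{s<\theta}$. Integration gives $\langle u(\theta),u(\theta')\rangle=2e^{-|\theta-\theta'|}-e^{-2|\theta-\theta'|}$. Hence $\|u(\theta)\|=1$ and
$$1\le e^{|\theta-\theta'|}\langle u(\theta),u(\theta')\rangle\le2,\qquad\|u(\theta)-u(\theta')\|\le\sqrt2\,|\theta-\theta'|. \tag{4.1}$$

Put $P=100$. We fix a sufficiently small absolute constant $\delta>0$, and then a sufficiently small $\varepsilon_0\in(0,10^{-3})$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\delta$, but not on $\varepsilon_0$.

Let $\varphi_0,\varphi_1,\ldots\in(0,\pi/2+\varepsilon_0]$ be arbitrary angles, and write $\sigma_k=\sin\varphi_k$ and $\chi_k=\cos\varphi_k$. Then
$$\sigma_k^2/2\le1-\chi_k\le1.02\,\sigma_k^2. \tag{4.2}$$
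Starting from $\theta_0=\tau_0=0$, $Y_0=0$ and $t_0=r_0=u(\ln\delta)$, define
$$\begin{aligned}
&u_k=u(\theta_k),\qquad V_k=\frac{\langle r_k,t_k\rangle}{\langle u_k,t_k\rangle},\qquad w_k=r_k-V_ku_k,\qquad\nu_k=\frac{w_k}{\|w_k\|},\\
&\omega_k=\frac{\sigma_k}{\|w_k\|},\qquad\lambda_k=P\omega_k+\frac{1-\chi_k}2,\qquad\theta_{k+1}=\theta_k+\ln\Big(1+\frac{\sigma_k}\delta\Big),\\
&t_{k+1}=\chi_kt_k-\sigma_k\nu_k,\qquad r_{k+1}=(1-\lambda_k)r_k+\lambda_kt_{k+1},\\
&Y_{k+1}=Y_k+\lambda_kt_{k+1},\qquad\tau_{k+1}=\tau_k+\lambda_k.
\end{aligned} \tag{4.3}$$
The curve has vertices $Y_k$, incoming directions $t_k$, normals $\nu_k$ and arclength $\tau_k$. The normal $\nu_k$ is determined before $\varphi_k$ is chosen. When we discuss a single step, we drop its index and mark the next index by a prime.

**Lemma 4.1.** *The recursion (4.3) is well defined, $t_k$ and $\nu_k$ are orthonormal, $\|r_k\|\le1$, and $\langle r_k,t_k\rangle\ge1/4$. For all $\theta\ge\theta_k$,*
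$$\frac\delta2\le e^{\theta-\theta_k}\langle t_k,u(\theta)\rangle\le3\delta,\qquad0\le e^{\theta-\theta_k}\langle r_k,u(\theta)\rangle\le3\delta. \tag{4.4}$$
*Moreover,*
$$\frac1{12\delta}\le V_k\le\frac2\delta,\qquad\omega_k\le13\delta\sigma_k,\qquad\delta\sigma_k\le\lambda_k\le0.6\sigma_k\le1-e^{\theta_k-\theta_{k+1}}, \tag{4.5}$$
$$\|t_{k+1}-t_k\|+\|\nu_{k+1}-\nu_k\|\le C\lambda_k. \tag{4.6}$$

**Proof.** The assertions up to (4.4) hold for $k=0$ by (4.1). Assume them for $k$. They give the bounds on $V$. The rest of (4.5) follows from $|\|w\|-V|\le1$, (4.2) and $1-e^{\theta_k-\theta_{k+1}}=\sigma/(\delta+\sigma)$. Also $0.9\sigma\le\omega V\le1.1\sigma$, $\|t'\|=1$ and $\|r'\|\le1$.

Let $\theta\ge\theta_{k+1}$. Since $t'=\chi t-\omega r+\omega Vu$, the bounds (4.1), (4.2) and (4.4) give
$$\sigma/2\le e^{\theta-\theta_k}\langle t'-t,u(\theta)\rangle\le3\sigma.$$
So $e^{\theta-\theta_k}\langle t',u(\theta)\rangle$ lies between $(\delta+\sigma)/2$ and $3(\delta+\sigma)$. Multiplying by $e^{\theta_k-\theta_{k+1}}=\delta/(\delta+\sigma)$ proves the first part of (4.4) for $k+1$. The second part follows because $r'$ is a convex combination of $r$ and $t'$.

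By (4.4), $\langle r,w\rangle\le1$. Hence
$$\langle r',t'\rangle\ge(1-\lambda)(\chi\langle r,t\rangle-\omega)+\lambda.$$
If $\chi\ge0$, this is at least $\frac14-\frac{1-\chi}4-\omega+\frac34\lambda\ge\frac14$. If $\chi<0$, then $\lambda>\frac12$, and it is at least $\frac12-\varepsilon_0-\omega\ge\frac14$. The choice of $V'$ gives $w'\perp t'$, and $\|w'\|\ge V'-1\ge1$. This completes the induction.

Finally, $t$, $r$ and $u$ change by at most $C\sigma\le C\lambda$ in one step. The denominators in $V$ and $\nu$ are bounded away from zero, so (4.6) follows. □

We next describe the motion in a fixed direction $\xi$. Put $a_l=\langle\xi,t_l\rangle$, $b_l=\langle\xi,r_l\rangle$ and $s_l=\langle\xi,Y_l\rangle+\text{const}$. Let $\chi^\pm=\max\{\pm\chi,0\}$ and $\bar\omega=\omega+\chi^-/(2P)$, so that $\lambda=P\bar\omega+(1-\chi^+)/2$. Then
$$a'=\chi^+a-\bar\omega b+q+\tilde q,\qquad b'=(1-\lambda)b+\lambda a',\qquad s'=s+\lambda a', \tag{4.7}$$
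where $q=\omega V\langle\xi,u\rangle$ and $\tilde q=-\chi^-(a-b/(2P))$. In the variables
$$X_1=s-b+Pa,\qquad X_2=s-b/2,\qquad X_3=s+b,$$
we have $s=(2X_2+X_3)/3$, and (4.7) becomes
$$\begin{aligned}
X_1'&=\chi^+X_1+(1-\chi^+)X_2+P(q+\tilde q),\\
X_2'&=X_2+\frac\lambda3\Big(1+\frac{1-2\lambda}{2P}\Big)(X_3-X_2)+\frac\lambda{2P}(X_1'-X_2),\\
X_3'&=X_3-\frac{2\lambda}3\Big(1-\frac{1-2\lambda}P\Big)(X_3-X_2)+\frac{2\lambda}P(X_1'-X_2).
\end{aligned} \tag{4.8}$$
Thus $X_2'$ and $X_3'$ are convex combinations of $X_1',X_2,X_3$, with weight at least $\lambda/(2P)$ on $X_1'$. Apart from its source terms, the recursion only takes averages. This is the reason for the choice of $\lambda_k$.

**Lemma 4.2.** *For all $i,k\ge0$,*
$$|\langle t_k,t_i\rangle|+|\langle\nu_k,t_i\rangle|\le Ce^{-c|\tau_k-\tau_i|}.$$

**Proof.** Take $\xi\in\{t_k,\pm\nu_k\}$ and $l\ge k$. Let $O_l$ be the largest difference between $X_1,X_2,X_3$ at index $l$. It is equivalent to $|a_l|+|b_l|$.

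Since $\chi^->0$ implies $\lambda>1/2$, we have $P|\tilde q|=\chi^-|X_1-X_2|\le2\varepsilon_0\lambda O$. By (4.8),
$$O'\le\Big(1-\frac\lambda{2P}\Big)(O+P|q|+P|\tilde q|)\le e^{-\lambda/400}O+P|q|.$$
By (4.1), (4.4) and (4.5), $|q_l|\le C\lambda_le^{-(\theta_l-\theta_k)}\le C\lambda_le^{-(\tau_l-\tau_k)}$. Summing gives
$$|a_l|+|b_l|\le Ce^{-(\tau_l-\tau_k)/400},\qquad\sum_{l\ge k}|\tilde q_l|\le C\varepsilon_0. \tag{4.9}$$
Here and below, sums with weights $\lambda_l\le1$ are estimated by the corresponding integrals in $\tau$.

Only $\langle\nu_k,t_i\rangle$ with $i<k$ remains. For this, bound $\langle r_k,t_i\rangle$ by (4.9) with $\xi=t_i$, and bound $\langle u_k,t_i\rangle$ by (4.4). □

Call two indices $i,l\ge0$ *close* if $|\theta_l-\theta_i|\le7$, and put $\eta=e^{-7}/2$.

**Lemma 4.3.** *If $i\le l$ are close, then $\sum_{p=i}^{l-1}\sigma_p\le e^7\delta\le0.01$, and*
$$\langle\nu_l,t_i\rangle\ge\frac\eta2(\tau_l-\tau_i),\qquad-\langle\nu_i,t_{l+1}\rangle\ge\frac\eta4(\tau_{l+1}-\tau_i).$$

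**Proof.** The first bound follows from $\prod_{p=i}^{l-1}(1+\sigma_p/\delta)\le e^7$. By (4.2), every product of distinct factors among $\chi_i,\dots,\chi_{l-1}$ then lies in $[1/2,1]$. Since $\|\nu_p+u_p\|\le2/V_p\le24\delta$, normals with close indices have inner product at least $e^{-7}-48\delta\ge\eta$.

Take the inner products of
$$t_l=\Big(\prod_{p=i}^{l-1}\chi_p\Big)t_i-\sum_{p=i}^{l-1}\sigma_p\Big(\prod_{p<p'<l}\chi_{p'}\Big)\nu_p$$
with $\nu_l$ and with $\nu_i$. Both $\langle\nu_l,t_i\rangle$ and $-\langle\nu_i,t_l\rangle$ are then seen to be at least $\frac\eta2\sum_{p=i}^{l-1}\sigma_p$.

Next,
$$-\langle\nu_i,t_{l+1}\rangle=-\chi_l\langle\nu_i,t_l\rangle+\sigma_l\langle\nu_i,\nu_l\rangle\ge\frac\eta4\sum_{p=i}^l\sigma_p.$$
This is immediate if $\chi_l\ge1/2$. Otherwise $\sigma_l\ge0.86$, and the left side is at least $0.86\eta-\varepsilon_0$. It remains to use $\sigma_p\ge\lambda_p$. □

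The next two lemmas show that the hyperplane through $Y_k$ with normal $\nu_k$ supports the whole curve.

**Lemma 4.4.** *We have $\langle\nu_k,r_k\rangle\ge0$, and for $0\le j<k$,*
$$\langle\nu_k,Y_k-Y_j\rangle\ge c\min\{1,W_{jk}\},\qquad W_{jk}=\sum_{j\le i<l<k}\lambda_i\lambda_l.$$

**Proof.** Put $Y_{-1}=-t_0$, $\lambda_{-1}=1$ and $\tau_{-1}=-1$, and allow $j=-1$. Since $Y'-r'=(1-\lambda)(Y-r)+\lambda Y$, the point $Y_k-r_k$ is a convex combination of $Y_{-1},\dots,Y_{k-1}$. So the first assertion follows from the second for $j\ge-1$.

Fix $j$. For $k\ge\max\{j,0\}$, let $\xi_k=Y_k-Y_j$ and $\zeta_k=\min\{1,\tau_k-\tau_j\}$. By (4.5), $\lambda_{i-1}e^{\theta_i}\le e^{\theta_i}-e^{\theta_{i-1}}$ for $i\ge1$. Hence $\sum_{i=j+1}^k\lambda_{i-1}e^{\theta_i-\theta_k}\le\zeta_k$, and (4.4) gives
$$0\le V_l\langle u_l,\xi_k\rangle\le6e^{-(\theta_l-\theta_k)}\zeta_k,\qquad l\ge k. \tag{4.10}$$

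Let $A_k=\langle t_k,\xi_k\rangle$, $B_k=\langle r_k,\xi_k\rangle$ and $U_k=PA_k-B_k$. We claim that
$$A_k\ge0,\qquad\frac{1-e^{-(\tau_k-\tau_j)}}8\le B_k\le120,\qquad-20\le U_k\le10700. \tag{4.11}$$
Initially $(A,B)=(0,0)$, or $(1,1)$ if $j=-1$. Assume (4.11) at one index, so that $A\le108.2$, and put $E=V\langle u,\xi\rangle\in[0,6]$. Then
$$\tilde A:=\langle t',\xi\rangle=\chi A-\omega(B-E)\in[-1/8,109],$$
$$A'=\tilde A+\lambda,\qquad B'=(1-\lambda)B+\lambda(\tilde A+\langle r',t'\rangle).$$
The last bracket lies in $[1/8,110]$, which proves the bounds on $B'$.

Next, $A'\ge\chi A+(1-\chi)/2+\omega(P-B)$. This is nonnegative if $\chi\ge0$ and $B\le P$. If $\chi\ge0$ and $B>P$, then $A=(U+B)/P\ge0.8$, and $A'\ge\frac12-20\omega>0$. If $\chi<0$, then $A'\ge\frac12-109\varepsilon_0-20\omega>0$.

Substitution gives
$$\Big(1+\frac\lambda P\Big)U'=\chi U-\frac{1-\chi}2B+P\omega E+\lambda\Big(P+\lambda-\frac{B'}P-\langle r',t'\rangle\Big).$$
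The last bracket lies in $[96,101]$, and $0\le P\omega E\le6\lambda$. So the right side is at most $10700+107\lambda$. As $\lambda\ge(1-\chi)/2$, it is also at least $\chi U-12(1-\chi)\ge-20$. This proves (4.11).

Now fix $k>j$, and let $i\in[j,k-1]$ be the smallest index such that $i+1$ is close to $k$. Lemma 4.3 gives
$$\langle\nu_k,Y_k-Y_i\rangle\ge\frac\eta2W_{ik}. \tag{4.12}$$
If $i=j$, we are done. Otherwise $\theta_k-\theta_i>7$. Put $\zeta=\zeta_i$, $a_l=\langle t_l,\xi_i\rangle$ and $b_l=\langle r_l,\xi_i\rangle$. By (4.11) and $\|\xi_i\|\le\tau_i-\tau_j$,
$$0\le a_i\le120\zeta,\qquad\zeta/16\le b_i\le120\zeta.$$
By (4.10), $|a_{l+1}|\le|a_l|+\omega_l(|b_l|+6\zeta)$. Also $\sum_{l=i}^{k-1}\omega_l\le14\delta$. Therefore $|a_l|,|b_l|\le130\zeta$ for $i\le l\le k$.

In the first step, $a_{i+1}\ge-120(\varepsilon_0+13\delta)\zeta$ and $\lambda_i\le0.6$, so $b_{i+1}\ge\zeta/50$. The remaining steps have total length at most $e^7\delta$, so they change $b$ by at most $260e^7\delta\zeta$. Thus $b_k\ge\zeta/60$, and (4.10) gives
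$$\langle w_k,Y_i-Y_j\rangle\ge\zeta/60-6e^{-7}\zeta\ge\zeta/120.$$
Together with (4.12), this yields $\langle\nu_k,Y_k-Y_j\rangle\ge c(\zeta+W_{ik})$. If $\zeta=1$, the proof is complete. If $\zeta<1$, then $\tau_k-\tau_j\le2$ and $W_{jk}\le2\zeta+W_{ik}$. □

**Lemma 4.5.** *For $j>k$,*
$$\langle\nu_k,Y_k-Y_j\rangle\ge c\min\{1,(\tau_j-\tau_k)^2\}.$$

**Proof.** Use (4.7) with $\xi=-\nu_k$ and $s_l=\langle\nu_k,Y_k-Y_l\rangle$. Then $a_k=s_k=0$, and $b_k\le0$ by Lemma 4.4. For $l\ge k$ we have $q_l\ge0$, because
$$\langle w_k,u_l\rangle\le(3\delta-V_k)e^{-(\theta_l-\theta_k)}<0.$$
As long as the $a_l$ are nonnegative, (4.7) shows that $s_l$ is nondecreasing and $b_l\le s_l$.

Let $j_0$ be the first index after $k$ that is not close to $k$, with $j_0=\infty$ if there is none. For $k<l\le j_0$, Lemma 4.3 gives $a_l\ge\frac\eta4(\tau_l-\tau_k)$, and hence $s_l\ge\frac\eta8(\tau_l-\tau_k)^2$. This settles the case $j\le j_0$. If $j_0<\infty$, then $\tau_{j_0}-\tau_k\ge\delta^2(\theta_{j_0}-\theta_k)>7\delta^2$. So $a_{j_0},s_{j_0}\ge c_1$, where $c_1>0$ depends only on $\delta$.

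From $j_0$ onward, first consider the solution of (4.7) with the same $q_l$ and with the terms $\tilde q_l$ deleted. While $b_l\le0$, we have $a_{l+1}\ge0$, and so $s_{l+1}\ge c_1$. Suppose that $j_1\ge j_0$ is the first index with $b_{j_1}>0$. At this index $0<b\le s$, so $X_2,X_3\ge c_1/2$. Also $X_1\ge c_1$. Indeed, if $j_1=j_0$, then $X_1\ge Pa$; otherwise $b\le a$, and $X_1\ge s$. By (4.8) and $q_l\ge0$, all three variables remain at least $c_1/2$ afterwards. So this solution has $s_l\ge c_1/2$ for all $l\ge j_0$.

By linearity, (4.8) and (4.9), restoring the terms $\tilde q_l$ changes $s_l$ by at most $P\sum|\tilde q_l|\le C\varepsilon_0$. This is at most $c_1/4$ for small $\varepsilon_0$. □

### 4.2. The objective function

From now on $\delta$ and $\varepsilon_0$ are fixed. Let $K$ be a sufficiently large absolute constant. The constants $c,C$ do not depend on $K$. Put
$$\rho=K^{-9},\qquad\Lambda=K^3\ell,\qquad M_0=K^4,\qquad v_0=0,\qquad y_0=0,$$
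and take any $z_0\in[2K^9,\kappa]$. In $\Re\times L^2(\Re)$ we construct data of the form
$$x_k=(z_k,y_k),\qquad f_k=\frac{z_k^2}{2z_0}+h_k,\qquad g_k=(\gamma_k,\;M_k\nu_k+\gamma_kv_kt_k), \tag{4.13}$$
where $h_k=KM_k^2$ and $\gamma_k=z_k/z_0$. For $k\ge1$, the direction $d_{k-1}$ will be a positive multiple of $(-v_k,t_k)$, so that $g_k\perp d_{k-1}$.

Suppose that the rule returns $\beta_{k-1}\ge0$. Write $\beta_{k-1}d_{k-1}=\hat\beta(-v_k,t_k)$, and let $\hat\beta=0$ if $k=0$. Define $\varphi_k$ by
$$(\chi_k,\sigma_k)=\frac{(\hat\beta-\gamma_kv_k,\;M_k)}Q,\qquad Q=\sqrt{(\hat\beta-\gamma_kv_k)^2+M_k^2}.$$
Then (1.1) gives $d_k=Q(-v_{k+1},t_{k+1})$, where
$$v_{k+1}=\frac{\gamma_k+\hat\beta v_k}Q=\chi_kv_k+\frac{\sigma_k\gamma_k(1+v_k^2)}{M_k}. \tag{4.14}$$
With $\Lambda_k=\min\{\Lambda,\sqrt{M_k}\}$ and $R_k=\Lambda_kM_k$, set
$$x_{k+1}=x_k+\lambda_kR_k(-v_{k+1},t_{k+1}),\qquad f_{k+1}=f_k-D_k. \tag{4.15}$$
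Write $p_k=\sigma_kM_k$. We use one of the following two choices throughout:

(A) $D_k=p_k\min\{\rho\Lambda_kp_k,M_k\}$, for $N\le\rho z_0/(10\Lambda)$ steps;

(B) $D_k=\rho p_k^2$, for $N\le\rho z_0/(10\Lambda^2)$ steps.

The number $M_{k+1}$ is determined by (4.13) and (4.15), that is,
$$h_{k+1}=h_k+F_k-D_k,\qquad F_k=\frac{\gamma_k+\gamma_{k+1}}2(z_k-z_{k+1}). \tag{4.16}$$

**Lemma 4.6.** *Suppose that the parameters returned are nonnegative and that (1.3) holds. Then the construction is well defined for $k\le N$, and*
$$0\le v_k\le\tfrac12,\qquad M_k\ge M_0,\qquad h_k\le z_0,\qquad0.9\le\gamma_k\le1. \tag{4.17}$$
*In step $k$, both $\ln M_k$ and $\ln R_k$ change by at most $C\lambda_k/K$.*

**Proof.** Assume (4.17) up to index $k$. Since $\cot\varphi_k\ge-K^{-4}$, the angle $\varphi_k$ is admissible in Section 4.1. By (4.14), $0.9\sigma/M\le v'\le1$. For both (A) and (B),
$$\rho\sigma^2M^2\le D_k\le\sigma M^2\min\{\rho\Lambda_k\sigma,1\}. \tag{4.18}$$
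We have $0\le z-z'\le\sigma M^{3/2}\le z_0/K$. Hence $0.8\le\gamma'\le1$ and $0\le F_k\le\sigma M^2$. By (4.16), $|M'^2/M^2-1|\le\sigma/K$, which proves the last assertion of the lemma. Also $h'\le f_0\le z_0$.

*Bounds on $M$.* We have $F_k\ge c\Lambda_k\sigma^2$. If $M\le2M_0$, then $D_k\le4\Lambda_k\sigma^2/K\le F_k$, so $M'\ge M$. Therefore $M'\ge M_0$ in every case.

If $\Gamma<\infty$, then $Q\le\|d_k\|\le2\Gamma M$, so $p\ge M/(2\Gamma)$. When $\sqrt M\ge2\Gamma/\rho$, it follows that $F_k\le p\sqrt M\le\rho p^2\le D_k$. Thus $M$ never exceeds $8\Gamma^2/\rho^2$. Since also $M\le z_0\le\kappa$, we have
$$\ln(M_i/M_0)\le K\ell,\qquad i\le k+1. \tag{4.19}$$

*Bound on $v$.* Define
$$\Psi(M)=\int_{M_0}^M\frac{ds}{s\min\{\Lambda,\sqrt s\}}.$$
By (4.19), $0\le\Psi(M_i)\le2/K^2+K\ell/\Lambda=3/K^2$.

Consider a step $l\le k$ with $v,v'>1/4$. By (4.2) and (4.14),
$$v'-v\le2\sigma/M-\sigma^2/8.$$
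In such a step $F_l\ge c\sigma\Lambda_lM$. The mean value theorem and (4.18) give
$$\Psi(M')-\Psi(M)\ge\frac{F_l/4-D_l}{K\Lambda_lM^2}\ge\frac1K\Big(\frac{c_2\sigma}M-\rho\sigma^2\Big)$$
with an absolute constant $c_2>0$. As $\rho\le c_2/16$, we obtain
$$v'-v\le\frac{2K}{c_2}\big(\Psi(M')-\Psi(M)\big). \tag{4.20}$$
If $v_{k+1}>1/4$, let $i\le k$ be the last index with $v_i\le1/4$. Then $v_{i+1}\le1/4+2/M_0$. Summing (4.20) over the later steps gives $v_{k+1}\le1/4+C/K\le1/2$.

*Bound on $\gamma$.* Let $Z=z_0-z_{k+1}$. Since $h_{k+1}\ge h_0$, (4.16) gives $\sum_{i\le k}D_i\le Z$. Also $z_i-z_{i+1}\le\Lambda_ip_i/2$.

In case (A), $\rho p_i\ge1$ implies $D_i\ge\Lambda_ip_i$. So $z_i-z_{i+1}\le D_i/2+\Lambda/(2\rho)$ for every $i$, and $Z\le\Lambda N/\rho$. In case (B), $z_i-z_{i+1}\le D_i/2+\Lambda^2/(8\rho)$, and $Z\le\Lambda^2N/\rho$. In both cases $Z\le z_0/10$. □

**Lemma 4.7.** *In case (B), every step of the construction gives $\beta_k^{PRP}\ge0$. Hence, by induction, a rule satisfying (1.3) and (1.4) returns only nonnegative parameters.*

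**Proof.** The vector $(-v',t')$ is orthogonal to $g'$, and by (4.14) its inner product with $g$ is $-p-\sigma\gamma^2(1+v^2)/M$. Hence $\|g'-g\|^2\ge0.8p^2$.

We have $\|g\|^2=M^2+\gamma^2(1+v^2)$ and $\gamma^2-\gamma'^2=2F/z_0$. Moreover, $v^2-v'^2\le\sigma^2$, because $v'\ge\chi^+v$. Therefore
$$2\langle g',g'-g\rangle=\|g'-g\|^2+\|g'\|^2-\|g\|^2\ge0.8p^2+\frac{F-\rho p^2}K-\frac{2.5F}{z_0}-\frac{p^2}{M^2}\ge0.\qquad\square$$

We add one more data point, with index $*$, namely $x_*=(0,0)$, $g_*=0$ and $f_*=h_0$.

**Lemma 4.8.** *There is a constant $c_*\in(0,1/2]$, depending only on $K$, such that for all $j,k\in\{0,\dots,N,*\}$,*
$$I_{jk}:=f_j-f_k-\langle g_k,x_j-x_k\rangle\ge c_*\Big(\|g_j-g_k\|^2+\frac{\|x_j-x_k\|^2}{z_0}\Big). \tag{4.21}$$

**Proof.** First let $j,k\ne*$, and put $\tau=|\tau_j-\tau_k|$. Sums below run over the steps between these two indices.

Case 1: $\tau\le2$. Between the two indices, $M_i/M_k$ and $R_i/R_k$ are $1+O(1/K)$. By (4.14), $|v_{i+1}-v_i|\le C\lambda_i$, and $|\gamma_{i+1}-\gamma_i|\le\lambda_i$ because $R_i\le z_0$. With (4.6), we obtain
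$$\|g_j-g_k\|\le CM_k\tau,\qquad\|x_j-x_k\|\le CR_k\tau\le C\sqrt{z_0}\,M_k\tau.$$
It therefore suffices to show that $I_{jk}\ge c\rho M_k^2\tau^2$. We have
$$\begin{aligned}
\langle g_k,x_{i+1}-x_i\rangle&=\lambda_iR_i\big[M_k\langle\nu_k,t_{i+1}\rangle+\gamma_k(v_k\langle t_k,t_{i+1}\rangle-v_{i+1})\big]\\
&=M_kR_k\lambda_i\big[\langle\nu_k,t_{i+1}\rangle+O(|\tau_{i+1}-\tau_k|/K)\big].
\end{aligned}$$
The second line uses $M_k\ge K$ and the fact that $\langle\nu_k,t_{i+1}\rangle$ and $v_k\langle t_k,t_{i+1}\rangle-v_{i+1}$ are both $O(|\tau_{i+1}-\tau_k|)$.

If $j<k$, then $W_{jk}=\sum\lambda_i(\tau_k-\tau_{i+1})$ and $2W_{jk}+\sum\lambda_i^2=\tau^2$. Lemma 4.4 and (4.18) give
$$I_{jk}=\sum D_i+\langle g_k,x_k-x_j\rangle\ge\frac\rho2M_k^2\sum\lambda_i^2+\Big(c-\frac CK\Big)M_kR_kW_{jk}\ge c\rho M_k^2\tau^2.$$
If $j>k$, then $\sum D_i\le C\rho M_kR_k\tau^2$ by (4.18), and Lemma 4.5 gives
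$$I_{jk}=-\sum D_i-\langle g_k,x_j-x_k\rangle\ge\Big(c-\frac CK-C\rho\Big)M_kR_k\tau^2\ge cM_k^2\tau^2.$$

Case 2: $\tau>2$. With $Z=|z_j-z_k|$,
$$I_{jk}=\frac{Z^2}{2z_0}+h_j-h_k+\langle M_k\nu_k+\gamma_kv_kt_k,\;y_k-y_j\rangle.$$
If $j<k$, then $W_{jk}\ge(\tau^2-\tau)/2\ge1$. So $\langle\nu_k,Y_k-Y_j\rangle\ge c$ for either order of $j$ and $k$, by Lemmas 4.4 and 4.5.

Lemma 4.6 gives $|R_i/R_k-1|\le e^{C|\tau_i-\tau_k|/K}-1$. For large $K$ this growth is dominated by the decay in Lemma 4.2, and therefore
$$|\langle\nu_k,y_k-y_j\rangle-R_k\langle\nu_k,Y_k-Y_j\rangle|\le CR_k/K,\qquad|\langle t_k,y_k-y_j\rangle|\le CR_k.$$
Thus the inner product in $I_{jk}$ is at least $cM_kR_k\ge cK^2M_k^2\ge2h_k$, and
$$I_{jk}\ge\frac{Z^2}{2z_0}+h_j+h_k. \tag{4.22}$$
This dominates $\|g_j-g_k\|^2$ and the $z$-part of the distance. It remains to bound $\|y_j-y_k\|$.

Put $H=h_{\min\{j,k\}}+Z$. By (4.16), between the two indices,
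$$h_i\le H,\qquad\sum D_i\le H,\qquad\sum|h_{i+1}-h_i|\le2H.$$
Lemma 4.2 and $2R_iR_l\le R_i^2+R_l^2$ give
$$\|y_j-y_k\|^2\le C\sum\lambda_iR_i^2\le C\sum\sigma_iM_i^3.$$
By (4.2) and (4.14), $0.9\sigma_i/M_i\le v_{i+1}-v_i+\sigma_i^2$. Multiply this by $M_i^4$ and sum by parts. Using $M_i^2\le h_i$ and (4.18), we get
$$0.9\sum\sigma_iM_i^3\le\max M_i^4+\sum|M_{i+1}^4-M_i^4|+\frac H\rho\sum D_i\le\Big(5+\frac1\rho\Big)H^2.$$
Hence
$$\|y_j-y_k\|^2\le CH^2/\rho. \tag{4.23}$$
Since $H^2/z_0\le2h_{\min\{j,k\}}+2Z^2/z_0$, (4.21) follows from (4.22).

Case 3: one index is $*$. The proof of (4.23) did not use $\tau>2$, so $\|x_k-x_*\|^2\le Cz_0^2/\rho$. Also $\|g_k\|^2\le h_k\le z_0$. On the other hand,
$$I_{k*}=\frac{z_k^2}{2z_0}+h_k-h_0\ge0.4z_0,\qquad I_{*k}=I_{0k}+\Big(\gamma_k-\frac12\Big)z_0\ge0.4z_0.$$
This proves (4.21) in the last case. □

We use the following interpolation theorem [19, Theorem 4]. For $0\le\mu<L$, finitely many triples $(x_j,g_j,f_j)$ in $\Re^n\times\Re^n\times\Re$ are the points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if, for all $j,k$,
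$$I_{jk}\ge\frac1{2(1-\mu/L)}\Big(\frac1L\|g_j-g_k\|^2+\mu\|x_j-x_k\|^2-\frac{2\mu}L\langle g_j-g_k,x_j-x_k\rangle\Big). \tag{4.24}$$

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa=L/\mu\ge2$ and $2\le\Gamma\le\infty$. Consider the method (1.1)–(1.2) with a deterministic rule satisfying (1.3). Suppose that either*

(a) *the rule satisfies $\beta_k\ge0$, and $N\le c\kappa/\ell$; or*

(b) *the rule satisfies (1.4), and $N\le c\kappa/\ell^2$.*

*Then for every $n\ge N+3$ and every $x_0\in\Re^n$, there is $f\in\mathcal F_{\mu,L}$ such that*
$$f(x_N)-f(x^*)\ge\tfrac45\big(f(x_0)-f(x^*)\big)>0.$$

**Proof.** For small $c$, we may assume that $\kappa\ge2K^9/c_*^2$, since otherwise $N=0$. Multiplying the objective by a constant transforms a rule into another rule with the same properties. We may therefore assume that $L=1/c_*$. Put $z_0=c_*^2\kappa$, so that $\mu=c_*/z_0$. After a translation, $x_0=(z_0,0)$.

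Run the construction with choice (A) in case (a), and with choice (B) in case (b). It is valid for $N$ steps by Lemmas 4.6 and 4.7, provided that $c$ is small. All transverse vectors lie in the span of $u(\ln\delta),u_0,\dots,u_N$. Orthonormalizing these vectors as they appear places the data in $\Re^n$, where they are presented to the rule.

By Lemma 4.8, $\langle g_j-g_k,x_j-x_k\rangle=I_{jk}+I_{kj}\ge0$. As $\mu/L\le1/2$, (4.21) implies (4.24). So some $f\in\mathcal F_{\mu,L}$ interpolates the data, and its minimizer is $x_*$.

Each $x_{k+1}-x_k$ is a positive multiple of $d_k$, and $g_{k+1}\perp d_k$. Thus $x_{k+1}$ is the unique exact line search point for $f$. By induction, the method applied to $f$ generates the constructed iterates. Finally, $f_0-f_*=z_0/2$, while $f_N-f_*\ge0.81z_0/2$ by (4.17). □

**Remark.** (i) Theorems 3.1 and 4.1(a) show that the optimal complexity of rules with $\beta_k\ge0$ and (1.3) is $\Theta(\kappa/\ell)$ for each fixed reduction factor $\varepsilon<4/5$.

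(ii) By Theorem 4.1(b) with $\Gamma=2$, the method of [10], when run with exact line search, needs $\Omega(\kappa)$ iterations.

(iii) Let $N\ge2$. In Theorem 4.1(a), take $\Gamma=\infty$ and $\kappa=CN\ln N$ with $C$ large, and use $\Delta_0\ge\frac\mu2\|x_0-x^*\|^2$. For every rule with $\beta_k\ge0$, this gives a convex function on $\Re^{N+3}$ with $L$-Lipschitz gradient on which
$$f(x_N)-f(x^*)\ge\frac{cL\|x_0-x^*\|^2}{N\ln N}.$$

## 5. Conclusions

We have determined the optimal worst-case order of deterministic conjugate gradient methods with nonnegative parameters and exact line search on high-dimensional smooth strongly convex functions. A fixed reduction of the error takes $\Theta(\kappa/\ln\min\{\Gamma,\kappa\})$ iterations, where $\Gamma$ is the trust region constant. Allowing negative parameters down to the PRP value does not change the exponent of $\kappa$. Within these classes, no new formula for $\beta_k$ can give a polynomial improvement over steepest descent.

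The lower bound does not cover arbitrary negative parameters, randomized rules, rules that use information from trial points, or steplengths chosen deliberately away from the line minimum. It also leaves open the dependence on $\varepsilon$ as $\varepsilon\to0$ and the complexity in fixed dimension. Its constant is very small, so it limits what can be guaranteed and does not predict the behavior on typical problems.
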